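# Finding Coverage-Based Explanations under Constraints: Completeness and Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coverage-based prime-implicant explanation (CPI-Xp) is a sufficient reason for a decision that covers an inclusion-maximal set of feasible instances. For $n$ features, Cooper and Amgoud find one with $n$ calls to a $\Sigma_2^{\rm P}$ oracle that returns counter-examples. We show that $\lceil\log_2(n+1)\rceil$ such calls suffice. Unless the polynomial hierarchy collapses, $(1-\varepsilon)\log_2 n$ calls do not, even if SAT calls are free. Finding a CPI-Xp is complete for $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$, already for random forests over Boolean features under Horn constraints. In that setting, the problem remains $\Sigma_2^{\rm P}$-hard when maximality is relaxed by a factor $2^{n-n^\varepsilon}$. Finally, for classifiers given as circuits, we classify all finite constraint languages over finite domains. Either a CPI-Xp can be found in polynomial time with a SAT oracle, or the completeness result and the logarithmic lower bound both hold. Parity constraints are on the hard side.

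## 1 Introduction

An abductive explanation is a set of feature values that guarantees a decision. When features are linked by constraints, a subset-minimal explanation can still be a special case of another explanation. Cooper and Amgoud [6] therefore compare explanations by their *coverage*, the set of feasible instances to which they apply. They keep those of maximal coverage, called CPI-Xp's.

They prove that testing a CPI-Xp is $\Pi_2^{\rm P}$-complete, and they find one by running the test $n$ times. They give no lower bound for finding one. This leaves open whether an explainer needs anything stronger than a SAT solver. Hardness of testing does not settle the question, since an explainer may choose which explanation to return. Indeed, for tree ensembles whose only constraints are the orderings of their thresholds, a SAT oracle is known to suffice (see [1]).

We determine the complexity of the search problem and make four contributions.

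The first is an algorithm that uses $\lceil\log_2(n+1)\rceil$ calls in place of $n$. As in [6], the oracle returns a counter-example when a test fails. Our calls concern auxiliary classifiers built from the input.

The second is a matching lower bound. Unless the polynomial hierarchy collapses, no polynomial-time algorithm manages with $(1-\varepsilon)\log_2 n$ calls, however many SAT calls it also makes. This holds for random forests under Horn constraints, where the problem is complete for $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$. If all oracles answer only yes or no, then in the general setting the bound $n$ is optimal to first order, unless circuit satisfiability admits an exponential speed-up.

The third concerns approximation. For random forests under Horn constraints, it is $\Sigma_2^{\rm P}$-hard even to find an explanation that is not subsumed by one with more than $2^{n-n^\varepsilon}$ times its coverage. The factor $2^n$ is trivial to achieve.

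The fourth identifies, for circuit classifiers, the finite constraint languages to which the completeness result and the logarithmic lower bound extend. For all other finite languages a SAT oracle suffices.

Section 2 gives the definitions, and Section 3 separates testing from finding. Section 4 counts oracle calls, Section 5 treats approximation, and Section 6 treats constraint languages. Sections 7 and 8 discuss related work and conclude. The proofs are in the appendix.

## 2 Background

There are $n$ features with finite domains. An *instance* gives a value to each feature and is viewed as a set of $n$ literals (feature, value). It is *feasible* if it satisfies the constraints $\mathcal C$. The input consists of $\mathcal C$, a classifier $\kappa$ and a feasible instance $v$. Unless otherwise stated, $\mathcal C$ and $\kappa$ are given by circuits.

**Definition 1 ([6]).** Let $E\subseteq v$.

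- The *coverage* $\mathtt{cov}(E)$ is the set of feasible instances that contain $E$.
- $E$ is a *weak AXpc* if $\kappa(y)=\kappa(v)$ for all $y\in\mathtt{cov}(E)$.
- $E'$ *subsumes* $E$ if $\mathtt{cov}(E)\subseteq\mathtt{cov}(E')$, and does so *strictly* if the inclusion is strict.
- A *CPI-Xp* is a weak AXpc that no weak AXpc strictly subsumes. An *mCPI-Xp* is a subset-minimal CPI-Xp.

The preferred explanations (pCPI-Xp's) of [6] are representatives of the mCPI-Xp's. Our lower bounds hold for finding any CPI-Xp, so they apply to all three notions.

The *closure* $\mathtt{cl}(E)$ is the set of literals common to all instances in $\mathtt{cov}(E)$. It appears in [6] as $L_{v,E,\mathcal C}$. A set is *closed* if it equals its closure.

**Lemma 1.** *The closed sets are the sets $v\cap y_1\cap\dots\cap y_n$ with $y_1,\dots,y_n$ feasible. A set $E\subseteq v$ is a CPI-Xp iff $\mathtt{cl}(E)$ is subset-minimal among the closed weak AXpc's.*

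An *$\exists\forall$-formula* has the form $\Phi=\exists w\in\{0,1\}^N\,\forall u\in\{0,1\}^M\,\varphi(w,u)$, with $N,M\ge1$ and $\varphi$ in 3-DNF. A *witness* is a $w$ such that $\varphi(w,u)$ holds for all $u$. Deciding whether $\Phi$ is true is $\Sigma_2^{\rm P}$-complete [15]. If $\varphi$ is a circuit, extra universal variables for its gates turn it into a 3-DNF with the same witnesses.

**Definition 2 (Witness calls, after [4]).** A *witness call* submits an $\exists\forall$-formula. It receives a witness if there is one, and "no" otherwise. An algorithm must be correct whichever witnesses it receives. The class $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$ contains the search problems solvable in polynomial time with logarithmically many witness calls.

A *reduction* between search problems maps an input $I$ to an input $I'$, and then maps $I$ together with any solution of $I'$ to a solution of $I$. Both maps run in polynomial time. All algorithms are deterministic, and $\varepsilon$ is any fixed constant with $0<\varepsilon<1$.

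The classifier is assumed to be non-constant in [6]. In each of our constructions this can be ensured by adding one unconstrained feature and returning class 0 whenever it differs from its value in $v$. This adds the same literal to every weak AXpc, and all our theorems remain valid.

## 3 Limits of the known lower bound

The next example is a Horn variant of the reduction used in [6] for testing. It shows what a lower bound for finding has to overcome.

**Example 1.** Let $\Phi=\exists w\forall u\,\varphi$. Take Boolean features $z$, $X=\{x_j,x'_j: j\le N\}$ and $U=\{u_1,\dots,u_M\}$, with the constraints
$$z\leftrightarrow (x_j\wedge x'_j)\qquad (j\le N).$$
Obtain $\varphi^+$ from $\varphi$ by replacing each positive literal $w_j$ by $x_j$ and each literal $\neg w_j$ by $x'_j$. Let $\kappa=z\vee\varphi^+$, and let $v$ be the all-ones instance. Then $\{(z,1)\}$ is a weak AXpc.

**Proposition 1.** *In Example 1:*

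1. *$\{(z,1)\}$ is a CPI-Xp iff $\Phi$ is false. Any weak AXpc that strictly subsumes it yields a witness of $\Phi$ in polynomial time.*
2. *A CPI-Xp can be found in polynomial time with a SAT oracle.*

The algorithm of [6] uses an oracle that tests whether a weak AXpc is a CPI-Xp and, if not, returns one that strictly subsumes it. This is a special case of a witness call. By the first item, it can also simulate any witness call. We therefore count witness calls from now on.

The second item holds because an explainer can keep the features $U$ fixed. It then needs a $w$ that works for just one value of $u$.

**To sum up,** testing can be $\Pi_2^{\rm P}$-complete on a family where finding is in $\mathrm{FP}^{\rm NP}$. A lower bound for finding must prevent the explainer from fixing the universal variables.

## 4 Complexity analysis

We begin with the upper bounds. A closed weak AXpc of minimum size is a CPI-Xp, and Lemma 1 gives a short certificate of closedness. This permits a binary search on the size.

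**Theorem 1.** *A CPI-Xp can be found in polynomial time with*

1. *$\lceil\log_2(n+1)\rceil$ witness calls, or*
2. *$n$ yes/no calls to a $\Sigma_2^{\rm P}$ oracle.*

*An mCPI-Xp can then be obtained with $n$ SAT calls, or with $\lceil\log_2(n+1)\rceil$ further witness calls.*

For the lower bound, we place three copies of Example 1 on a directed cycle. An explanation *opens* a copy if it allows that copy's feature $z$ to be 0. Horn clauses ensure that opening a copy frees all the universal variables of the next copy. The explainer can open one copy with a poor choice of $w$. If $\Phi$ is true, however, maximality forces it to open a second copy. Any two vertices of a 3-cycle are consecutive, so one of the two open copies carries a witness.

**Theorem 2.** *Consider Boolean features, constraints that are definite Horn clauses of at most three literals, and classifiers that are DNF formulas or random forests. Finding a CPI-Xp has the following properties.*

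- **(a)** *It is complete for $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$.*
- **(b)** *It is not in $\mathrm{FP}^{\rm NP}$ unless $\Sigma_2^{\rm P}=\mathrm P^{\rm NP}$.*
- **(c)** *If it can be done in polynomial time with at most $(1-\varepsilon)\log_2 n$ witness calls and any number of SAT calls, then $\Pi_2^{\rm P}\subseteq\Sigma_2^{\rm P}/\mathrm{poly}$ and the polynomial hierarchy collapses.*

The constraints in the proof depend only on the number of formulas and their numbers of variables. All the information about the formulas is in the classifier.

A simpler argument shows that the saving in Theorem 1 depends on the oracle returning witnesses.

**Theorem 3.** *Suppose that a polynomial-time algorithm finds a CPI-Xp, for circuit classifiers and constraints over Boolean features, with at most $(1-\varepsilon)n$ yes/no calls in total to arbitrary oracles. Then satisfiability of a circuit $\psi$ with $N$ inputs can be decided in time $2^{(1-\varepsilon)N}\mathrm{poly}(|\psi|)$.*

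**To sum up,** under the stated assumptions, the optimal number of calls is $\log_2 n$ with witnesses and $n$ without them. Neither leading constant can be reduced.

## 5 Approximate explanations

A user may accept an explanation that cannot be generalised by much, even if its coverage is not maximal.

**Definition 3.** Let $\alpha\ge1$. A weak AXpc $E$ is an *$\alpha$-approximate CPI-Xp* if $|\mathtt{cov}(E')|\le\alpha\,|\mathtt{cov}(E)|$ for every weak AXpc $E'$ that subsumes $E$.

The case $\alpha=1$ gives the CPI-Xp's. The definition compares $E$ only with its own generalisations, so it asks for less than approximating the largest coverage. Over Boolean features, $v$ itself is a $2^n$-approximate CPI-Xp.

**Theorem 4.** *Finding a $2^{n-n^\varepsilon}$-approximate CPI-Xp is $\Sigma_2^{\rm P}$-hard. This holds for Boolean features, definite Horn clauses of at most three literals, and random forests of depth at most five.*

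**To sum up,** unless $\Sigma_2^{\rm P}=\mathrm P^{\rm NP}$, a SAT oracle cannot bring the trivial factor $2^n$ down to $2^{n-n^\varepsilon}$ in polynomial time.

## 6 Explanations and constraint languages

Fix a finite domain $D$ with $|D|\ge2$, shared by all features, and a finite set $\Gamma$ of relations on $D$. A *$\Gamma$-constraint* applies a relation of $\Gamma$ to a tuple of features, not necessarily distinct. In this section $\mathcal C$ is a list of $\Gamma$-constraints.

An operation $f:D^3\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to three tuples of any $R\in\Gamma$ gives a tuple of $R$. It is *idempotent* if $f(a,a,a)=a$ for all $a$.

**Definition 4.** The language $\Gamma$ *forks* if there are $c\ne d$ in $D$ for which no idempotent ternary polymorphism $f$ has exactly one of the values
$$f(c,c,d),\qquad f(c,d,c),\qquad f(c,d,d)$$
different from $c$.

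**Example 2.** Suppose that a ternary relation of $\Gamma$ contains $(c,c,c)$, $(c,d,d)$ and $(d,c,d)$, but no tuple with exactly one entry different from $c$. Applying $f$ to these three tuples shows that $\Gamma$ forks. This covers the relation $z=x\wedge y$, with $c=1$, and the relation $x\oplus y\oplus z=0$, with $c=0$.

**Example 3.** A language with a majority polymorphism, such as 2-CNF, does not fork, because the three values are $c,c,d$.

Some languages with an NP-hard satisfiability problem do not fork either. Let $D=\{0,1\}^2$, and take any relations that depend only on first coordinates. Let $f(a,b,e)$ be $a$ with its second coordinate flipped if $b=e\ne a$, and $a$ otherwise. This is an idempotent polymorphism for which only $f(c,d,d)$ differs from $c$.

**Theorem 5.** *Consider circuit classifiers under $\Gamma$-constraints.*

1. *If $\Gamma$ forks, then finding a CPI-Xp has properties (a), (b) and (c) of Theorem 2.*
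2. *Otherwise, finding a CPI-Xp or an mCPI-Xp is in $\mathrm{FP}^{\rm NP}$.*

The cycle of Section 4 uses one-way implications, which parity constraints cannot express. The first item therefore needs another construction.

We take $M+1$ independent copies of a gadget, with no separate features for the universal variables. Each open copy proposes a candidate $w$. The leading candidate is evaluated on the vector $u$ that records which of the other $M$ copies are active. If leadership followed a fixed order, the explainer could put a poor candidate at the top. We instead use a relation in which every small set of candidates is beaten by some further candidate. A true witness can then always enter as the new leader, so every CPI-Xp opens all the copies.

| Setting | Task | Result |
|---|---|---|
| Circuit classifiers and constraints | Find a CPI-Xp | $\lceil\log_2(n+1)\rceil$ witness calls suffice |
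| Random forests, Horn clauses | Find a CPI-Xp | $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$-complete |
| Random forests, Horn clauses | Approximate within $2^{n-n^\varepsilon}$ | $\Sigma_2^{\rm P}$-hard |
| Circuits, $\Gamma$ forks | Find a CPI-Xp | $\mathrm{FP}^{\Sigma_2^{\rm P}}[\mathrm{wit},\log]$-complete |
| Circuits, $\Gamma$ does not fork | Find a CPI-Xp | In $\mathrm{FP}^{\rm NP}$ |

*Table 1. The complexity of finding one explanation.*

## 7 Related work

Abductive explanations under constraints were studied in [7, 9]. The coverage-based notions, the complexity of testing and the bound of $n$ calls are due to [6].

The closest later work concerns tree ensembles under threshold orderings. Amadori et al. [1] enumerate the preferred explanations in incremental polynomial time with an NP oracle. They credit Audemard et al. with an $\mathrm{FP}^{\rm NP}$ algorithm for finding one. Threshold orderings are binary clauses, so they fall on the easy side of Theorem 5. Theorem 2 shows that these algorithms cannot extend to ternary Horn clauses unless $\Sigma_2^{\rm P}=\mathrm P^{\rm NP}$. Arenas et al. [2] obtain a conditional lower bound beyond $\mathrm{FP}^{\rm NP}$ for a different task, computing answers in a general explanation query language. We know of no earlier second-level lower bound for finding a CPI-Xp.

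One level lower in the hierarchy, Chen and Toda [5] classify the selection of maximal solutions, and Janota and Marques-Silva [11] study the witness calls needed to select minimal sets. Theorem 1 uses the standard binary search from this line of work. Minimal closed sets that avoid negative examples also occur as minimal hypotheses in formal concept analysis [3].

Several of our tools are classical. The proof of (c) adapts Kadin's easy/hard argument [13], and Theorem 3 enumerates oracle answers as Krentel does [14]. Theorem 5 uses the indicator construction of Jeavons, Cohen and Gyssens [12]. Its leadership relation is modelled on the tournaments of Schütte and Erdős [8], in which every small set is dominated by a vertex.

## 8 Conclusion

The $n$ oracle calls of [6] can be reduced to $\lceil\log_2(n+1)\rceil$. Unless the polynomial hierarchy collapses, the leading constant is optimal, and SAT calls cannot replace these calls. The hardness already arises with Horn or parity constraints, although both are tractable on their own.

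Two questions remain. Theorem 5 uses circuit classifiers, and we do not know whether random forests suffice under parity constraints. Theorem 4 is proved for Horn constraints only, and the best approximation factor for other forking languages is open.

## A Appendix: Proofs

### A.1 Closed sets and upper bounds

**Proof of Lemma 1.** Let $L$ be closed. For each literal of $v\setminus L$, choose an instance of $\mathtt{cov}(L)$ that omits it. Add copies of $v$ to obtain $n$ instances. Their intersection with $v$ is $L$. Conversely, if $L=v\cap y_1\cap\dots\cap y_n$, then $L$ covers $v$ and every $y_i$, so $\mathtt{cl}(L)\subseteq L$.

By definition, $\mathtt{cov}(\mathtt{cl}(E))=\mathtt{cov}(E)$. Hence $E$ is a weak AXpc iff its closure is one, and $\mathtt{cov}(E)\subseteq\mathtt{cov}(E')$ iff $\mathtt{cl}(E')\subseteq\mathtt{cl}(E)$. The second statement follows. ∎

When the features are Boolean and $v$ is all ones, we identify an explanation with its set of features, and an instance with its set of features equal to 1. Models of Horn clauses are closed under intersection. So under Horn constraints the closed sets are exactly the feasible sets, and forward chaining computes closures.

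In the notation of Example 1, let
$$\mathrm{code}(w)=\{x_j:w_j=1\}\cup\{x'_j:w_j=0\}.$$
Call $S\subseteq X$ *consistent* if it contains no pair $\{x_j,x'_j\}$. For such a set, define $w(S)$ by $w(S)_j=1$ iff $x_j\in S$. Then $S\subseteq\mathrm{code}(w(S))$. Since $\varphi^+$ is monotone in $X$,
$$\varphi^+(S,u)\le\varphi(w(S),u),\qquad \varphi^+(\mathrm{code}(w),u)=\varphi(w,u).\tag{1}$$

**Proof of Proposition 1.** We have $\mathtt{cl}(\{z\})=\{z\}\cup X$. The explanations that strictly subsume $\{z\}$ are therefore the consistent subsets $S$ of $X$. By monotonicity, such an $S$ is a weak AXpc iff $\varphi^+(S,u)=1$ for all $u$. The first item follows from (1).

For the second item, use the SAT oracle to look for $w$ with $\varphi(w,1,\dots,1)=1$. If there is none, then $\Phi$ is false and we return $\{z\}$. Otherwise $\mathrm{code}(w)\cup U$ is a weak AXpc. Delete features from it, with one SAT call per feature, to obtain a subset-minimal weak AXpc. Every subset of $\mathrm{code}(w)\cup U$ is feasible and hence closed. By Lemma 1, the result is a CPI-Xp. ∎

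**Proof of Theorem 1.** By Lemma 1, a closed weak AXpc of size at most $m$ exists iff there are feasible $y_1,\dots,y_n$ such that $L=v\cap y_1\cap\dots\cap y_n$ has size at most $m$ and every feasible $y\supseteq L$ has $\kappa(y)=\kappa(v)$. This is an $\exists\forall$ statement whose witnesses determine $L$. It holds for $m=n$, with $L=v$. Binary search over $\{0,\dots,n\}$ finds a closed weak AXpc of minimum size in $\lceil\log_2(n+1)\rceil$ calls. By Lemma 1, it is a CPI-Xp.

With yes/no calls, start from $B=\emptyset$. For each literal $\ell\in v$ in turn, add $\ell$ to $B$ if some closed weak AXpc is disjoint from $B\cup\{\ell\}$. At the end, $v\setminus B$ contains a closed weak AXpc. Every such subset contains each literal that was not added to $B$. So $v\setminus B$ is itself a minimal closed weak AXpc.

Finally, let $L$ be a CPI-Xp, and let $E$ be a minimal subset of $L$ with the same coverage. Then $E$ is a CPI-Xp. Its proper subsets strictly subsume it, so they are not weak AXpc's, and $E$ is an mCPI-Xp. Equality of coverage is a coNP test. Hence $E$ can be found by deletion with $n$ SAT calls, or by a second binary search on size with witness calls. ∎

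### A.2 A transfer lemma

Let **AllWit** be the following problem: given $\exists\forall$-formulas $\Phi_1,\dots,\Phi_K$, return a witness for each true formula and "false" for each of the others.

**Lemma 2.** *Suppose that AllWit reduces to finding a CPI-Xp on some family of inputs. Suppose also that $K$ formulas of length at most $s$ are mapped to an input with at most $Kp(s)$ features, where $p$ is a polynomial. Then (a), (b) and (c) hold for that family.*

**Proof.** Property (b) follows by taking $K=1$.

Consider a polynomial-time algorithm that makes at most $q$ witness calls and any number of SAT calls. By adding a clock, a call counter and dummy calls, we may assume that it halts in polynomial time after exactly $q$ witness calls, whatever answers it receives.

A *run* on input $I$ is a computation in which all SAT answers are right and all witnesses received are valid. A "no" answer to a witness call may be wrong. The *rank* of a run is the $q$-bit number whose $i$th most significant bit is 1 iff the $i$th witness call received a witness. Runs exist, since every witness call may be answered "no". Let $\rho(I)$ be the largest rank of a run on $I$. We use two facts.

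**(R1)** The existence of a run on $I$ of a given rank, whose output has a given polynomial-time property, is an $\exists\forall$ statement whose witnesses contain such a run. Indeed, we guess the computation and satisfying assignments for its positive SAT answers. We check the negative SAT answers and the received witnesses universally.

**(R2)** A run of rank $\rho(I)$ contains no wrong answer, so its output is correct. Otherwise, replace its first wrong "no" by a witness. Continue with right SAT answers and with "no" for all later witness calls. This gives a run of larger rank.

*Proof of (a).* Membership is Theorem 1. For hardness, take a problem solved with $q=O(\log|I|)$ witness calls. For each $r<2^q$, use (R1) to write a formula stating that there is a run of rank $r$. A solution of AllWit for these polynomially many formulas contains a run of rank $\rho(I)$. By (R2), its output solves $I$.

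*Proof of (c).* We may assume that $p$ has positive integer coefficients. Fix $s$, and put $K=p(s)^{\lceil1/\varepsilon\rceil}$, so that $(Kp(s))^{1-\varepsilon}\le K$. Compose the reduction with the assumed algorithm. This solves AllWit on $K$-tuples of formulas of length at most $s$ with $q=\lfloor\log_2K\rfloor$ witness calls. All ranks lie in $\{0,\dots,K-1\}$. In the rest of the proof, all formulas have length at most $s$.

We construct false formulas $H_1,H_2,\dots$ in stages, starting at stage 0. Given $H_1,\dots,H_j$, let $r_j$ be the maximum of $\rho(I)$ over the $K$-tuples $I$ that begin with $H_1,\dots,H_j$. For $j<K$, call $\Phi$ *certified at stage $j$* if some $K$-tuple beginning with $H_1,\dots,H_j,\Phi$ has a run of rank $r_j$ that outputs "false" in position $j+1$.

Such a run has maximum rank for its input. By (R2), every certified formula is false. If every false formula is certified, we stop. Otherwise, let $H_{j+1}$ be a false formula that is not certified. Clearly $r_{j+1}\le r_j$. Equality is impossible, since a run attaining it would be correct by (R2) and would certify $H_{j+1}$.

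Since $r_0\le K-1$ and ranks are non-negative, the construction stops at some stage $j<K$. At that stage, a formula is false iff it is certified. By (R1), being certified is a $\Sigma_2^{\rm P}$ property, given the advice $(H_1,\dots,H_j,r_j)$. The advice has length polynomial in $s$. Hence $\Pi_2^{\rm P}\subseteq\Sigma_2^{\rm P}/\mathrm{poly}$. By Yap's theorem [16], this inclusion implies $\Sigma_4^{\rm P}=\Pi_4^{\rm P}$. ∎

### A.3 Horn constraints

Let $\Phi_k=\exists w\forall u\,\varphi_k$ for $k\le K$. After adding dummy variables, all the formulas have the same $N$ and $M$. Let $P\ge0$ be a padding parameter.

A *selector* is a pair $\sigma=(k,i)$ with $k\le K$ and $i\in\mathbb Z_3$. Its successor is $\sigma^+=(k,i+1)$. Each selector has its own copy $z_\sigma,X_\sigma,U_\sigma$ of the features of Example 1. Each $k$ also has $P$ padding features. For every $\sigma=(k,i)$ we impose:

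- **(H1)** $z_\sigma\leftrightarrow(x_{\sigma,j}\wedge x'_{\sigma,j})$ for each $j\le N$;
- **(H2)** $g\to z_\sigma$ for each feature $g\in U_{\sigma^+}$;
- **(H3)** $(z_\sigma\wedge z_{\sigma^+})\to g$ for each padding feature $g$ of $k$.

These are conjunctions of definite Horn clauses of at most three literals. The instance $v$ is all ones, and
$$\kappa=\Big(\bigwedge_\sigma z_\sigma\Big)\ \vee\bigvee_{\sigma=(k,i)}\big(\neg z_\sigma\wedge\varphi_k^+(X_\sigma,U_\sigma)\big).$$

Distributing each $\neg z_\sigma$ gives a DNF. A DNF with $t$ terms is the majority vote of one tree per term and $t-1$ trees that always return 1, a standard encoding (see [10]). For $K=1$ the trees have depth at most four, or five with the extra feature of Section 2.

A selector $\sigma$ is *open* in a closed set $L$ if $z_\sigma\notin L$. In that case $L\cap X_\sigma$ is consistent by (H1), and $L\cap U_{\sigma^+}=\emptyset$ by (H2).

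**Lemma 3.** *Let $L$ be closed.*

1. *$L$ is a weak AXpc iff $\varphi_k^+(L\cap X_\sigma,u)=1$ for every open $\sigma=(k,i)$ and every $u$ with $L\cap U_\sigma\subseteq u\subseteq U_\sigma$.*
2. *If $L$ is a weak AXpc and two selectors of $k$ are open, then a witness of $\Phi_k$ can be read from $L$.*
3. *If $L$ is a minimal closed weak AXpc and $\Phi_k$ is true, then at least two selectors of $k$ are open, and $L$ contains no padding feature of $k$.*

**Proof.** (1) Suppose that the condition holds, and let $Y\supseteq L$ be feasible. If $Y$ contains every $z_\sigma$, then $\kappa(Y)=1$. Otherwise some $z_\sigma\notin Y$, and $\sigma$ is open in $L$. The condition and monotonicity give $\varphi_k^+(Y\cap X_\sigma,Y\cap U_\sigma)=1$, so again $\kappa(Y)=1$.

Conversely, take $\sigma$ and $u$ as in the statement. Let $Y$ contain all features except those in
$$\{z_\sigma\}\cup(X_\sigma\setminus L)\cup(U_\sigma\setminus u)\cup U_{\sigma^+}.$$
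Then $Y$ satisfies (H1)–(H3) and contains $L$. Since $z_\sigma$ is its only missing $z$-feature, $\kappa(Y)=\varphi_k^+(L\cap X_\sigma,u)$. If $L$ is a weak AXpc, this value is 1.

(2) The two selectors can be written as $\sigma$ and $\sigma^+$. Since $\sigma$ is open, $L\cap U_{\sigma^+}=\emptyset$. By item 1, $\varphi_k^+(L\cap X_{\sigma^+},u)=1$ for all $u$. By equation (1), $w(L\cap X_{\sigma^+})$ is a witness.

(3) Let $w^*$ be a witness, and suppose that at most one selector of $k$ is open. Then there is a selector $\tau$ of $k$ such that neither $\tau$ nor $\tau^+$ is open. In particular, $X_\tau\subseteq L$. Put
$$L'=L\setminus\big(\{z_\tau\}\cup(X_\tau\setminus\mathrm{code}(w^*))\cup U_{\tau^+}\big).$$
The set $L'$ satisfies (H1) and (H2) for $\tau$ by construction. No other clause has had its conclusion removed, so $L'$ is closed.

The open selectors of $L'$ are $\tau$ and those of $L$. The condition of item 1 holds for $\tau$ because $w^*$ is a witness. It is unchanged for the other open selectors, because $\tau^+$ is not among them. Thus $L'\subsetneq L$ is a closed weak AXpc, a contradiction.

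So two selectors of $k$ are open, and no premise of (H3) for $k$ holds in $L$. Removing the padding features of $k$ leaves a closed set, which is a weak AXpc by item 1. By minimality, $L$ contains none of them. ∎

**Proof of Theorem 2.** Take $P=0$, so that there are $3K(1+2N+M)$ features. Given a CPI-Xp, compute its closure $L$. By Lemmas 1 and 3, $\Phi_k$ is true iff at least two selectors of $k$ are open in $L$, and in that case $L$ yields a witness. This is a reduction from AllWit to which Lemma 2 applies. ∎

**Proof of Theorem 4.** Take $K=1$ and put $n_0=3(1+2N+M)$. Choose $P$ polynomial in $n_0$ such that $n=n_0+P$ satisfies $n^\varepsilon\ge2n_0+2$. Let $E$ be a $2^{n-n^\varepsilon}$-approximate CPI-Xp. We show that $\Phi_1$ is true iff at least two selectors are open in $\mathtt{cl}(E)$. The "if" direction is Lemma 3(2).

Suppose that $\Phi_1$ is true. By finiteness, some CPI-Xp $E^*$ subsumes $E$. By Lemma 3(3), $\mathtt{cl}(E^*)$ contains no padding feature. Padding features occur only as conclusions, so adding any set of them to $\mathtt{cl}(E^*)$ gives a feasible instance. Hence $|\mathtt{cov}(E^*)|\ge2^P$.

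If at most one selector were open in $\mathtt{cl}(E)$, then (H3) would put every padding feature in $\mathtt{cl}(E)$. This would give $|\mathtt{cov}(E)|\le2^{n_0}$ and
$$\frac{|\mathtt{cov}(E^*)|}{|\mathtt{cov}(E)|}\ge2^{n-2n_0}>2^{n-n^\varepsilon},$$
a contradiction. ∎

### A.4 Yes/no oracles

**Proof of Theorem 3.** Let $n$ be the least positive even integer with $\binom n{n/2}\ge2^N$. Since $\binom n{n/2}\ge2^n/(n+1)$, we have $n=N+O(\log N)$.

The feasible instances are the all-ones instance $v$ and the instances with exactly $n/2$ ones. For an instance $y$ of the second kind, let $\delta(y)\in\{0,1\}^N$ be its lexicographic rank among them, modulo $2^N$. The map $\delta$ is onto and computable in polynomial time. Put $\kappa(v)=1$ and $\kappa(y)=\psi(\delta(y))$.

Suppose that $\psi(\delta(y))=1$ for some $y$. The set of ones of $y$ covers exactly $v$ and $y$, so it is a weak AXpc. Therefore no CPI-Xp has coverage $\{v\}$, and every CPI-Xp $E$ has at most $n/2$ features. Any extension of $E$ to an instance $y'$ with $n/2$ ones satisfies $\psi(\delta(y'))=1$.

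Run the assumed algorithm, with a clock, on each of the at most $2^{(1-\varepsilon)n}$ sequences of answers. Extend each output in this way when possible, and evaluate $\psi$. One sequence is right, so we find a satisfying assignment whenever there is one. The total time is $2^{(1-\varepsilon)N}\mathrm{poly}(|\psi|)$. ∎

### A.5 Languages that fork

**Proof of Theorem 5(1).** Let $c,d$ be as in Definition 4. We first treat a single formula $\Phi=\exists w\forall u\,\varphi$.

*Petals.* A petal has one feature for each element of $D^3$. For every $R\in\Gamma$, say of arity $m$, and all tuples $a,b,e\in R$, it has the constraint
$$R\big((a_1,b_1,e_1),\dots,(a_m,b_m,e_m)\big).$$
Its feasible assignments are exactly the ternary polymorphisms of $\Gamma$. Its size is constant.

*Selectors.* A selector consists of $\lambda$ petals, where $\lambda$ is fixed below. The petals share the feature $(c,d,d)$, called the *hub* $z$, and are otherwise disjoint. In petal $j$, write $x_j$ for the feature $(c,d,c)$ and $x'_j$ for $(c,c,d)$. The *reference assignment* is the first projection in every petal.

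From now on, all assignments of a selector are feasible ones. An assignment is *regular* if it is idempotent in every petal. A regular assignment

- is *idle* if $z$ and all the $x_j,x'_j$ have value $c$;
- *shows* the word $\beta\in\{0,1\}^\lambda$ if $z\ne c$ and, for all $j$, we have $x_j=c$ iff $\beta_j=1$, and $x'_j=c$ iff $\beta_j=0$.

The reference assignment is idle. Every word $\beta$ is shown by some assignment: use the third projection in the petals with $\beta_j=1$ and the second projection in the others. Both give the hub the value $d$.

Let $E_\beta$ consist of the reference literals on all features $(a,a,a)$, on $x_j$ when $\beta_j=1$, and on $x'_j$ when $\beta_j=0$. Then
$$E_\beta\text{ covers exactly the idle assignments and those that show }\beta.\tag{2}$$
It clearly covers these assignments. Conversely, a covered assignment is regular, and in each petal the prescribed one of $x_j,x'_j$ equals $c$. By Definition 4, the other equals $c$ iff $z=c$. This proves (2).

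*Labels.* Put $t=(|D|-1)M$. A *label* is a triple $(w,a,A)$, where $w\in\{0,1\}^N$, $a\in\{0,\dots,t^2\}$, and $A\subseteq\{0,\dots,t^2\}$ has at most $t$ elements. We call $a$ its *name* and $A$ its *list*. The label $(w,a,A)$ *beats* $(w',a',A')$ if $a'\in A$ and $a\notin A'$. Two labels cannot beat each other. Moreover,
$$\text{for every }w\text{ and every set of at most }t\text{ labels, some label }(w,a,A)\text{ beats them all.}\tag{3}$$
To see this, let $A$ be the set of their names. Their lists contain at most $t^2$ elements in total, so we can choose $a$ outside all of them.

Encode labels by words of a common polynomial length $\lambda$, including a parity bit so that every code has even weight. An assignment of a selector is *active* if it shows the code of a label. It is *faulty* if it is neither idle nor active.

*The classifier.* Take $M+1$ disjoint selectors, and let $v$ give each its reference assignment. In an instance $y$, selector $i$ *leads* if it is active and its label beats the label of every other active selector. At most one selector leads. Let $u^i(y)\in\{0,1\}^M$ record, in order, which of the other selectors are active.

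Set $\kappa(y)=1$ iff no selector is faulty and one of the following holds:

- all selectors are idle;
- some selector $i$ leads, with label $(w,a,A)$, and $\varphi(w,u^i(y))=1$.

Otherwise set $\kappa(y)=0$. A circuit for $\kappa$ can be built in polynomial time, and $\kappa(v)=1$.

Let $E$ be a weak AXpc, and let $E_i$ be its part on selector $i$. Then $\mathtt{cov}(E)$ is the product of the non-empty sets $\mathtt{cov}(E_i)$. In particular, no $E_i$ covers a faulty assignment. Call selector $i$ *open* if $E_i$ covers an active assignment.

**Claim 1.** *The assignments covered by $E_i$ show at most $|D|-1$ different labels.*

Otherwise, two of them have the same hub value and show different codes, which differ at some position $j$. Replace petal $j$ of the first assignment by petal $j$ of the second. The result is feasible because the hub values agree, and $E_i$ covers it. It shows a word of odd weight, so it is faulty. This is a contradiction.

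**Claim 2.** *One can decide in polynomial time whether all selectors are open and, if they are, compute a witness of $\Phi$.*

Since no covered assignment is faulty, selector $i$ is open iff $E_i$ covers an assignment with $z\neq c$. For each hub value the petals are independent and of constant size. So such an assignment can be found in polynomial time if it exists.

Suppose that all selectors are open. Combine one covered active assignment from each into an instance $y\in\mathtt{cov}(E)$. Since $\kappa(y)=1$, some selector $i$ leads, say with label $(w,a,A)$.

Take any $u\in\{0,1\}^M$. Among the other selectors, reset those whose bit in $u$ is 0 to the reference assignment. The resulting instance $y'$ is in $\mathtt{cov}(E)$, selector $i$ still leads, and $u^i(y')=u$. Hence $\varphi(w,u)=1$. So $w$ is a witness.

**Claim 3.** *If $\Phi$ is true and $E$ is a CPI-Xp, then all selectors are open.*

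Let $w^*$ be a witness, and suppose that selector $i$ is not open. Then $E_i$ covers only idle assignments. By Claim 1, the other selectors show at most $t$ labels in total over $\mathtt{cov}(E)$. By (3), some label $(w^*,a,A)$ beats them all. Let $\beta$ be its code, and obtain $E'$ from $E$ by replacing $E_i$ with $E_\beta$. By (2), $E'$ strictly subsumes $E$.

Let $y\in\mathtt{cov}(E')$. No selector is faulty in $y$. If selector $i$ is idle, then resetting it to the reference assignment preserves $\kappa$ and gives an instance of $\mathtt{cov}(E)$. So $\kappa(y)=1$. Otherwise selector $i$ shows $\beta$ and therefore leads. Then $\kappa(y)=\varphi(w^*,u^i(y))=1$. Thus $E'$ is a weak AXpc, which contradicts the choice of $E$.

*Several formulas.* For $\Phi_1,\dots,\Phi_K$, take the disjoint union of the $K$ constructions and the conjunction of their classifiers. Coverage is a product over the $K$ parts, so a set is a weak AXpc iff each of its parts is one. Strictly enlarging the coverage of one part strictly enlarges the product. Hence every part of a CPI-Xp is a CPI-Xp.

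Claims 2 and 3 now give a reduction from AllWit. Each formula contributes at most $(M+1)\lambda|D|^3$ features, which is polynomial in its length. Lemma 2 completes the proof. ∎

### A.6 Languages that do not fork

**Proof of Theorem 5(2).** For each $c\ne d$, fix an idempotent polymorphism $f_{c,d}$ for which exactly one of the three values in Definition 4 differs from $c$. After exchanging its last two arguments if necessary,
$$f_{c,d}(c,c,d)=c,\quad\text{and exactly one of }f_{c,d}(c,d,c),\ f_{c,d}(c,d,d)\text{ differs from }c.\tag{4}$$
Applying a polymorphism coordinatewise to feasible instances gives a feasible instance.

Identify subsets of $v$ with sets of features, and let $L$ be closed. For feasible $y$, put $\Delta(y)=\{j\in L:y_j\ne v_j\}$. For $i\in L$ and $d\ne v_i$, define
$$Y_{i,d}=\{y\text{ feasible}: y_i=d\text{ and }f_{v_i,d}(v_j,v_j,y_j)=v_j\text{ for all }j\in L\}.$$
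Let $\Delta_{i,d}$ be the set of features of $L$ that lie in $\Delta(y)$ for every $y\in Y_{i,d}$. It contains $i$ and can be computed with $n$ SAT calls.

**Claim.** *Let $y$ be feasible, with $\Delta(y)$ minimal among the non-empty sets of this form. If $i\in\Delta(y)$ and $d=y_i$, then $\Delta(y)=\Delta_{i,d}$.*

Write $c=v_i$ and $f=f_{c,d}$. By idempotence and (4), $\Delta(f(v,v,y))\subseteq\Delta(y)\setminus\{i\}$. By minimality, $\Delta(f(v,v,y))$ is empty. Hence $y\in Y_{i,d}$ and $\Delta_{i,d}\subseteq\Delta(y)$.

For the reverse inclusion, suppose that $y'\in Y_{i,d}$ and $j\in\Delta(y)\setminus\Delta(y')$. Put
$$g=f(v,y,v),\qquad h=f(v,y,y').$$
Both agree with $v$ on $L\setminus\Delta(y)$: the first by idempotence, and the second because $y'\in Y_{i,d}$. By minimality, each of $\Delta(g)$ and $\Delta(h)$ is either empty or equal to $\Delta(y)$. Since $y'_j=v_j$, we have $g_j=h_j$, and so $\Delta(g)=\Delta(h)$. But $g_i=f(c,d,c)$ and $h_i=f(c,d,d)$. By (4), $i$ lies in exactly one of these two sets. This contradiction proves the claim.

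The algorithm starts from $L=v$. Whenever some set $L\setminus\Delta_{i,d}$ is a closed weak AXpc, it replaces $L$ by that set and recomputes the sets $\Delta_{i,d}$. Both properties can be tested with SAT calls, and there are at most $n$ replacements.

Suppose that the final $L$ strictly contains a closed weak AXpc $L'$. Then some $y^0\in\mathtt{cov}(L')$ has $\emptyset\ne\Delta(y^0)\subseteq L\setminus L'$. Choose a feasible $y$ with $\Delta(y)\subseteq\Delta(y^0)$ non-empty and minimal. The set $L\setminus\Delta(y)=L\cap y$ is closed, being an intersection of $v$ with feasible instances. It contains $L'$, so it is a weak AXpc. By the claim, the algorithm would not have stopped at $L$.

Thus $L$ is a CPI-Xp by Lemma 1. By Theorem 1, $n$ more SAT calls give an mCPI-Xp. ∎
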